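# Entropic Bandit Optimal Transport: Minimax Regret and the Limits of Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit optimal transport, a learner repeatedly chooses a coupling of two known marginals and observes only its noisy total cost. We determine the minimax regret of the entropic version of this problem, for a fixed regularisation strength, uniform marginals, bounded costs and Gaussian noise of variance $\sigma^2$. With $K$ atoms on each side, the regret is $(1+o(1))\,\sigma\sqrt{2K^3T\log K}$ as $K\to\infty$ and $T/(K^3\log K)\to\infty$. For costs of smoothness $s=qd$ on a product of two $d$-dimensional tori, its exact order is $T^{\frac{2q+3}{4q+3}}(\log T)^{\frac{2q}{4q+3}}$. This is polynomially smaller than the rate $T^{\frac{q+2}{2q+2}}$ stated by Croissant (2025), which we show cannot be beaten by playing optimal plans of uniformly bounded beliefs. We also determine the regret exponent of every power penalty, requiring a sufficiently large cost class for powers above two.

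## 1 Introduction

Croissant (2025) introduced Bandit Optimal Transport (BOT), in which an unknown transport cost must be learned from the total costs of the plans played. That paper studies both the Kantorovich objective and its entropic regularisation. Its algorithm, `EntUCB`, plays the entropic optimal plan of an optimistic belief about the cost. For both objectives, it states regret bounds of $\tilde{\mathcal O}(K\sqrt T)$ with $K$ atoms per marginal, and of $\tilde{\mathcal O}(T^{\frac{q+2}{2q+2}})$ when $n$ basis functions approximate the cost with squared error $n^{-q}$. It proves no lower bounds, and it asks whether other convex penalties, such as a Hilbert norm, could replace entropy.

We determine how far the entropic bounds can be improved. The answer comes from comparing the information a plan provides with its price. A plan of density $u$ provides information of order $\|u-1\|_{L^2}^2$ about the cost, and the learner pays its relative entropy. These quantities are comparable for bounded densities. A permutation of $K$ cells, however, provides information $K-1$ and has entropy only $\log K$. The learner should therefore explore with plans that it already knows to be far from optimal.

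**Contributions.** For fixed regularisation strength, uniform marginals, bounded costs and Gaussian noise, we show that random permutations followed by one plug-in solve are minimax optimal. The bounds match in the leading constant for large finite problems, and up to a constant factor for smooth costs. We then quantify the loss suffered by optimistic policies and the effect of changing the penalty.

**Organisation.** Section 2 defines the problem and Section 3 discusses earlier work. Section 4 gives the algorithm and the theorems, and Section 5 lists open directions. The appendices contain the proofs.

## 2 Setting

### 2.1 The regularised decision problem

Let $\varrho=\mu\otimes\nu$, and let $\mathcal U$ be the set of $\varrho$-densities of couplings of $\mu$ and $\nu$. Unmarked integrals are with respect to $\varrho$. We write $\langle g|u\rangle=\int gu$ and $\|\cdot\|$ for the norm of $L^2(\varrho)$.

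A *penalty* is a continuous superlinear function $f:[0,\infty)\to[0,\infty)$, smooth on $(0,\infty)$, with $f''>0$ and $f(1)=f'(1)=0$. For fixed $\varepsilon>0$, define
$$D(u)=\int f(u),\qquad J_c(u)=\langle c|u\rangle+\varepsilon D(u),\qquad \Delta_c(u)=J_c(u)-\min_{\mathcal U}J_c .$$
Couplings without a density have infinite objective. We denote the minimiser by $u_c$. The main examples are the entropy $f_1$ and the power penalties $f_p$:
$$f_1(u)=u\log u-u+1,\qquad f_p(u)=\frac{u^p-1-p(u-1)}{p(p-1)}\quad(p>1).$$

**Assumption 1.** The function $f''$ is non-increasing.

This covers $f_p$ for $1\le p\le2$.

### 2.2 The learning problem

At round $t$, a policy $\mathcal A$ chooses $u_t\in\mathcal U$ and observes $C_t=\langle c|u_t\rangle+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The policy may be randomised, and it knows the horizon and the cost class. Its regret is
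$$\mathscr R_T(\mathcal A,c)=\mathbb E\sum_{t=1}^T\Delta_c(u_t).$$
For $f=f_1$, this is the expectation of the entropic regret of Croissant (2025, Eq. (26)). We study two models, with constants $B,L,s>0$.

**Finite model.** Both marginals are uniform on $K\ge2$ points, and $\|c\|_\infty\le B$.

**Smooth model.** Both marginals are uniform on $\mathbb T^d$. The cost is continuous, $\|c\|_\infty\le B$, and its Fourier coefficients satisfy
$$\sum_{j\in\mathbb Z^{2d}:\,|j|_\infty\ge r}|c_j|^2\le L^2r^{-2s}\qquad(r\ge1).\tag{1}$$
Put $q=s/d$. The first $n$ trigonometric functions then leave a squared error $\mathcal O(n^{-q})$. This is the decay condition of Croissant (2025, Assumption 3), imposed here on the cost itself and with an absolute normalisation.

Let $\mathscr R_T^*(M)=\inf_{\mathcal A}\sup_c\mathscr R_T(\mathcal A,c)$, where the infimum is over policies with $u_t\le M$. The unrestricted minimax regret is $\mathscr R^*_T=\mathscr R^*_T(\infty)$. Constants in $\lesssim$ and $\asymp$ may depend on $f,\varepsilon,\sigma,B,L,s,d$, but not on $K,M,T$.

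## 3 Challenges, related work, and contributions

### 3.1 Learning to transport

The closest results are Proposition E.5 and Theorem E.8 of Croissant (2025), quoted above. The later version of that paper (Croissant, 2026) gives Kantorovich regret $\tilde{\mathcal O}(N\sqrt T)$ in dimension $N$, and the exponent $\frac{q+4}{2q+4}$ under a decay condition of order $q$. Guo et al. (2022) and Zhu and Ryzhov (2023) study online transport with other objectives and feedback. For the offline entropic and quadratic problems, see Nutz (2022) and Lorenz et al. (2021).

### 3.2 Related bandit problems

**Permutations.** Uniform exploration over permutations, and the computation of its covariance, appear in Cesa-Bianchi and Lugosi (2012). Cohen et al. (2017) prove an adversarial lower bound for rankings, of order $K^{3/2}\sqrt T$ up to logarithms in our normalisation. It concerns a linear objective. It does not transfer to a fixed penalty, under which small cost differences have only a second-order effect.

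**Curved objectives.** Shamir (2013) proves regret lower bounds of order $N\sqrt T$ for strongly convex problems in dimension $N$. Our finite problem has dimension about $K^2$ and turns out to be easier. Berthet and Perchet (2017) and Fontaine et al. (2019) treat regularised bandits in which individual arms are observed.

**Methods.** Our lower bounds use the van Trees argument (Gill and Levit, 1995), which Keskin and Zeevi (2014) applied to regret. The preprint arXiv:2612.11287 obtains a sharp explore-then-commit constant in an affine model. The value of informative suboptimal actions is known from Lattimore and Szepesvári (2017) and Hao et al. (2020). Proposition 4.5 adapts the elimination schemes of Camilleri et al. (2021) and Li and Scarlett (2022).

### 3.3 Challenges and contributions

**A)** Optimal densities are bounded, but the learner may play unbounded ones. A lower bound must account for this non-local exploration. We do so through the ratio
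$$\Gamma(x)=\frac{(x-1)^2}{f(x)},\qquad x\ge2,$$
which measures the information obtained per unit of penalty at density $x$.

**B)** A sharp constant requires separating the costs of exploration and estimation for an arbitrary policy. We clip each played density to a small interval and split its regret into two parts (Lemma C.1). All our lower bounds follow from this one lemma.

## 4 Solving the regularised BOT problem

### 4.1 Exploration with concentrated plans

Divide each marginal space into $K$ cells of equal mass. These are the atoms in the finite model, and cubes of side $1/k$, with $K=k^d$, in the smooth model. Let $Q$ be the operator that averages over pairs of cells.

For a divisor $G\ge2$ of $K$, split each family of cells, independently and uniformly at random, into $G$ labelled groups of equal size. A *random $G$-plan* has density $G$ on pairs of cells with the same label, and $0$ elsewhere. For $G=K$ it is a random permutation of the cells.

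**Algorithm 1** (parameters $K,G,n$; stopped at time $T$).

1. Play $u\equiv1$ for $n$ rounds, and let $\bar C$ be the mean feedback.
2. Play $n$ independent random $G$-plans $U_t$. With $\lambda=(G-1)/(K-1)^2$, set
$$\hat g=\frac1{n\lambda}\sum_t(C_t-\bar C)(U_t-1).$$
3. In the finite model, let $\tilde c=\hat g$. In the smooth model, let $\tilde c$ minimise $\|Q\tilde c-\hat g\|$ over the real trigonometric polynomials with frequencies $|j|_\infty<k/2$.
4. Clip $\tilde c$ to $[-4B,4B]$, call the result $\hat c$, and play $u_{\hat c}$ in all remaining rounds.

### 4.2 Minimax regret

**Theorem 4.1.** *Consider the finite model with $f=f_1$ and fixed $\varepsilon,\sigma,B>0$. If $K\to\infty$ and $T/(K^3\log K)\to\infty$, then*
$$\mathscr R_T^*=(1+o(1))\,\sigma\sqrt{2K^3\,T\log K}.$$
*Algorithm 1 with $G=K$ attains this value.*

The leading term depends on neither $\varepsilon$ nor $B$, and the condition on $T$ says exactly that it is $o(T)$. The theorem rules out the $\tilde{\mathcal O}(K\sqrt T)$ entropic bound stated in Croissant (2025, Proposition E.5). It also improves on the generic linear-bandit bound $\tilde{\mathcal O}(K^2\sqrt T)$.

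**Theorem 4.2.** *Consider the smooth model under Assumption 1. There are constants $M_0,T_0$ such that, for all $M\in[M_0,\infty]$ and $T\ge T_0$,*
$$\mathscr R^*_T(M)\asymp TK_T^{-2q},\qquad\text{where } K_T\ge2 \text{ solves }\quad K_T^{4+4q}=T\,\Gamma(K_T\wedge M).$$
*Algorithm 1 attains this order. In particular, for the entropy,*
$$\mathscr R_T^*\asymp T^{\frac{2q+3}{4q+3}}(\log T)^{\frac{2q}{4q+3}},\qquad \mathscr R_T^*(M_0)\asymp T^{\frac{q+2}{2q+2}}.$$

The special cases follow from $\Gamma(x)\asymp x/\log x$. The exponent of Croissant (2025) is thus exactly the minimax exponent for bounded densities. Reaching the unrestricted entropic rate requires $M\gtrsim(T/\log T)^{1/(4q+3)}$, although every optimal plan has density at most $M_0$.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 4.3 The limits of optimism

**Theorem 4.3.** *Under Assumption 1, suppose that a policy satisfies one of the following conditions.*

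*(a) It always plays $u_t=u_{c_t}$ for a belief with $\|c_t\|_\infty\le B'$, where $B'$ is a constant.*

*(b) For every cost in the class, $\mathbb E\sum_{t\le T}\Delta_c(u_t)^2\le\sqrt T$.*

*Then its worst-case regret is $\gtrsim\min\{T,K^2\sqrt T\}$ in the finite model, and $\gtrsim T^{\frac{q+2}{2q+2}}$ in the smooth model. In case (a), the constants also depend on $B'$.*

Condition (a) covers optimism over any subset of the cost class, and posterior sampling from any prior on that class. Condition (b) allows unbounded beliefs.

**Corollary 4.4.** *In the finite entropic model, run `EntUCB` with the standard ridge ellipsoids in $L^2(\varrho)$, ridge parameter $1$ and confidence $1-1/T$. For large $K$ and $T\ge K^9$, its worst-case regret is $\gtrsim K^2\sqrt T$. This exceeds the minimax regret by a factor $\gtrsim\sqrt{K/\log K}$.*

### 4.4 Stronger penalties

The next upper bound needs no structure on the marginals or the basis. Write $p'=p/(p-1)$.

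**Proposition 4.5.** *Let the marginals be arbitrary. Suppose that $\|c\|_\infty\le B$ and $\|c-P_Nc\|\le LN^{-q/2}$ for all $N\ge1$, where the $P_N$ are known orthogonal projections of $L^2(\varrho)$ of rank at most $N$. For $f=f_p$ with $p\ge2$, some policy has regret $\tilde{\mathcal O}\big(T^{\frac{qp'+4}{2qp'+4}}\big)$. Under Assumption 1, some policy has regret $\tilde{\mathcal O}\big(T^{\frac{q+2}{2q+2}}\big)$.*

**Theorem 4.6.** *Consider the smooth model with $f=f_p$, as $T\to\infty$. If $1<p\le2$, then*
$$\mathscr R_T^*\asymp T^{\frac{2q+p+2}{4q+p+2}}.$$
*If $p>2$ and $B,L\ge C\varepsilon$ for a suitable $C=C(p,s,d)$, then, up to logarithmic factors, $\mathscr R^*_T$ is of order*
$$T^{\frac{qp'+4}{2qp'+4}}.$$

The exponent increases strictly with $p$. It starts from $\frac{2q+3}{4q+3}$, equals $\frac{q+2}{2q+2}$ at $p=2$, and tends to $\frac{q+4}{2q+4}$. At fixed strength, a Hilbert-norm penalty therefore gives a polynomially harder problem than entropy. Appendix D proves both results.

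## 5 Conclusion and open directions

In our two models, optimal entropic learning requires plans far more concentrated than any candidate optimum. In the smooth model, the growth of the penalty determines the gain from this concentration.

All our results keep $\varepsilon$ fixed, and the entropic upper bounds use a density bound that is exponential in $B/\varepsilon$. They therefore do not describe the transition to the Kantorovich problem as $\varepsilon\downarrow0$. We also leave open the exact constant for fixed $K$, and the rates for irregular marginals.

# Appendices

## A Preliminaries

For bounded $c$, the minimiser $u_c$ exists because the sublevel sets of $D$ in $\mathcal U$ are weakly compact in $L^1$. It is unique by strict convexity. Also $\Delta_c(u)\le2\|c\|_\infty+\varepsilon D(u)$.

The Bregman divergence of $f$ is
$$\beta(u,v)=f(u)-f(v)-f'(v)(u-v)=(u-v)^2\int_0^1(1-r)f''(v+r(u-v))\,\mathrm dr.\tag{2}$$
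Under Assumption 1, (2) with $v=1$ shows that $\Gamma$ is non-decreasing. Convexity shows that $\Gamma(x)/(x-1)$ is non-increasing. Hence $x\asymp y$ implies $\Gamma(x)\asymp\Gamma(y)$. It also follows that $K_T$ is uniquely defined for large $T$ and tends to infinity uniformly in $M$.

Let $Pg=g-\int g\,\mathrm d\mu-\int g\,\mathrm d\nu+\int g\,\mathrm d\varrho$ be the orthogonal projection onto functions with zero marginals. It commutes with $Q$. The cost $c^\circ=Pc$ has the same gaps as $c$, and $\|c^\circ\|_\infty\le4B$.

The density bound in the next lemma is standard for the entropy. We give a direct proof for general $f$.

**Lemma A.1.** *Under Assumption 1, choose $M=M(B')\ge2$ with $f'(M)>f(0)+4B'/\varepsilon$. For any marginals and any $c,c'$ bounded by $B'$,*
$$u_c\le M,\qquad \Delta_c(u)\ge\tfrac{\varepsilon f''(M)}2\|u-u_c\|^2\ \text{ if }u\le M,\qquad \Delta_c(u_{c'})\le\frac{\|c-c'\|^2}{2\varepsilon f''(M)}.$$

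*Proof.* Put $u=u_c$, $e=u\mathbb 1_{\{u>M\}}$ and $\alpha=\int e$. Let $a(x),b(y)\in[0,1]$ be the marginal densities of $e$. Then $v=(u-e+a+b)/(1+\alpha)$ is a bounded element of $\mathcal U$, and $(1+\alpha)(v-u)=a+b-e-\alpha u$. Optimality of $u$ and monotone convergence of difference quotients give
$$0\le\int(c+\varepsilon f'(u))(a+b-e-\alpha u),$$
with the convention $0\cdot\infty=0$.

The contribution of $c$ is at most $4B'\alpha$. Concavity gives $f'(u)\le f''(1)(u-1)$, so $\int f'(u)(a+b)\le0$ by the marginal constraints. Moreover, $\int f'(u)e\ge\alpha f'(M)$ and $uf'(u)\ge-f(0)$. Thus
$$0\le\alpha\big(4B'+\varepsilon f(0)-\varepsilon f'(M)\big),$$
which forces $\alpha=0$.

The second claim is strong convexity on $\{u\le M\}$. The third follows from the second, Cauchy–Schwarz and the identity
$$\Delta_c(u_{c'})=\langle c-c'|u_{c'}-u_c\rangle-\Delta_{c'}(u_c).\tag{3}$$
∎

We set $M_0=M(4B)$.

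**Lemma A.2.** *A random $G$-plan $U$ satisfies $\|U-1\|^2=G-1$ and $D(U)=f(G)/G+(1-1/G)f(0)$. At every point, $\mathbb EU=1$ and $\mathbb E(U-1)^2=G-1$. Moreover,*
$$\mathbb E\big[\langle g|U-1\rangle(U-1)\big]=\lambda PQg\qquad(g\in L^2(\varrho)).$$

*Proof.* The plan equals $G$ on a set of measure $1/G$, and each point lies in that set with probability $1/G$. This gives the first claims.

The covariance of the entries on cells $(i,j)$ and $(i',j')$ depends only on whether $i=i'$ and whether $j=j'$. It sums to zero over $i'$ and over $j'$, and equals $G-1$ on the diagonal. It is therefore $\lambda(K\mathbb 1_{i=i'}-1)(K\mathbb 1_{j=j'}-1)$, which is the kernel of $\lambda PQ$. ∎

## B Regret bounds for Algorithm 1

Let $\bar\xi$ be the mean noise of Step 1. In Step 2, $C_t-\bar C=\xi_t+\langle c|U_t-1\rangle-\bar\xi$. By Lemma A.2, conditionally on $\bar\xi$, the estimator $\hat g$ is an average of i.i.d. terms with mean $Qc^\circ$. Write
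$$\hat g-Qc^\circ=\delta_1+\delta_2,\qquad \delta_1=\frac1{n\lambda}\sum_t\xi_t(U_t-1),\qquad v=\frac{G-1}{n\lambda^2}=\frac{(K-1)^4}{n(G-1)}.$$
The same lemma gives
$$\mathbb E\delta_1^2=\sigma^2v\ \text{ and }\ \mathbb E\delta_1\delta_2=0\ \text{ pointwise},\qquad\mathbb E\|\delta_2\|^2\le(\lambda B^2+\sigma^2/n)\,v.\tag{4}$$

### B.1 Upper bound in Theorem 4.1

Take $G=K$ and $n=\big\lceil\frac\sigma\varepsilon\sqrt{TK^3/(2\log K)}\big\rceil$. Then $\lambda\to0$, $n\to\infty$ and $v=(K-1)^3/n\to0$. Let $\delta=\hat c-c^\circ$. Clipping ensures $|\delta|\le|\delta_1+\delta_2|$.

Expand the fourth moment of the centred i.i.d. sum conditionally on $\bar\xi$, using $\mathbb E(U-1)^4\le K^3$. At every point,
$$\mathbb E\delta^4\lesssim K^6/n^2+K^7/n^3\lesssim v^2,\qquad\text{so}\qquad\mathbb E|\delta|^3\lesssim v^{3/2}.$$

Put $u=u_c$ and $\hat u=u_{\hat c}$. Both have positive entries, since $f_1'(0+)=-\infty$. The first-order condition therefore gives $\Delta_{\hat c}(u)=\varepsilon\int\beta(u,\hat u)$. With $r=\hat u/u$ and $g=-\delta/\varepsilon$, identity (3) becomes
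$$\Delta_c(\hat u)=\varepsilon\int u\,\big[g(r-1)+\log r+1-r\big].$$
Where $|g|\le1/2$, maximising over $r$ bounds the bracket by $-g-\log(1-g)\le g^2/2+|g|^3$. Elsewhere, the integrand is at most $|g||\hat u-u|\le4M_0|g|^3$. Using (4), $\int u=1$ and $u\le M_0$, we obtain
$$\mathbb E\Delta_c(\hat u)\le\frac1{2\varepsilon}\int u\,\mathbb E\delta^2+\frac{4M_0}{\varepsilon^2}\int\mathbb E|\delta|^3\le(1+o(1))\frac{\sigma^2v}{2\varepsilon},$$
uniformly in $c$. A permutation has $D(U)=\log K$. The regret is thus at most
$$n(\varepsilon\log K+4B)+(1+o(1))\frac{\sigma^2K^3T}{2\varepsilon n}=(1+o(1))\,\sigma\sqrt{2K^3T\log K}.$$
∎

### B.2 Upper bound in Theorem 4.2

Let $k$ be the smallest power of two with $K=k^d\ge K_T$. Let $G$ be the largest power of two not exceeding $K\wedge M$, and let $n=\lceil K^{4+2q}/G\rceil$. All plans played have density at most $M$.

The cell averages of $e^{2\pi i j\cdot z}$ equal its values at the cell centres multiplied by $\prod_{l=1}^{2d}\frac{\sin(\pi j_l/k)}{\pi j_l/k}$. For $|j|_\infty<k/2$, the sampled exponentials are orthonormal and this factor is at least $(2/\pi)^{2d}$. Hence $\|Qg\|\ge(2/\pi)^{2d}\|g\|$ on the polynomial space of Step 3.

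Let $g_0$ be the projection of $c^\circ$ onto that space. Since $P$ only deletes Fourier coefficients, (1) gives $\|c^\circ-g_0\|\lesssim K^{-q}$. Since $Q\tilde c$ is an orthogonal projection of $\hat g$ onto a space containing $Qg_0$,
$$\|Q(\tilde c-g_0)\|\le\|\hat g-Qg_0\|\le\|\hat g-Qc^\circ\|+\|c^\circ-g_0\|.$$
Together with (4), this yields $\mathbb E\|\hat c-c^\circ\|^2\lesssim v+K^{-2q}\lesssim K^{-2q}$.

By Lemma A.1, Step 4 costs $\lesssim TK^{-2q}$. Steps 1 and 2 cost $\lesssim nf(G)/G\asymp K^{4+2q}/\Gamma(G)$. Both quantities are of order $TK_T^{-2q}$. ∎

## C Lower bounds

### C.1 Separating estimation from exploration

A *perturbation family* consists of the following objects.

- A density $u_0\in\mathcal U$, bounded above and away from zero, and a measurable set $S$.
- Bounded functions $\phi_1,\dots,\phi_n$ that vanish off $S$, have zero marginals, and satisfy Bessel's inequality $\sum_a\langle g|\phi_a\rangle^2\le\|g\|^2$. We put $N=\sum_a\|\phi_a\|^2$.
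- A number $h>0$ and a compact interval $I\subset(0,\infty)$ such that $u_\theta=u_0+\sum_a\theta_a\phi_a$ takes values in $I$ on $S$ for every $\theta\in[-h,h]^n$.

Let $m=\min_If''$ and $\bar m=\max_If''$. Define the costs
$$c_\theta=-\varepsilon f'(u_\theta)+\varepsilon\int\big(u_\theta f'(u_\theta)-f(u_\theta)\big).$$
Direct computation gives, for $u\in\mathcal U$,
$$J_{c_\theta}(u)=\Delta_{c_\theta}(u)=\varepsilon\int\beta(u,u_\theta),\qquad\partial_{\theta_a}\langle c_\theta|u\rangle=-\varepsilon\big\langle f''(u_\theta)(u-u_\theta)\big|\phi_a\big\rangle.\tag{5}$$

Draw $\theta$ from the density $p_0(\theta)=\prod_ah^{-1}\cos^2(\pi\theta_a/2h)$ on $[-h,h]^n$. Fix a policy and let $R$ be its regret averaged over $\theta$. We may assume $R<\infty$. Let $w_t$ be the pointwise clipping of $u_t$ to $I$, and set
$$X=\sum_t\mathbb E\int_S(w_t-u_\theta)^2,\qquad Y=\sum_t\mathbb E\int_S\beta(u_t,w_t),$$
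$$W=\bar m^{-2}\sum_t\mathbb E\sum_a\big\langle f''(u_\theta)(u_t-w_t)\big|\phi_a\big\rangle^2 .$$

**Lemma C.1.** *For any penalty, perturbation family and policy,*
$$R\ge\varepsilon\Big(\frac m2X+Y\Big),\qquad TN^2\le\frac{\pi^2n}{h^2}X+\frac{\varepsilon^2\bar m^2}{\sigma^2}\big(X+\sqrt{XW}\big)^2.\tag{6}$$
*In particular, if $W\le\Lambda Y$, then*
$$TN^2\le\frac{2\pi^2nR}{\varepsilon mh^2}+\frac{\bar m^2R^2}{\sigma^2}\Big(\frac2m+\sqrt{\frac{\Lambda}{2m}}\Big)^2.\tag{7}$$

*Proof.* On $S$, the value $w_t$ lies between $u_\theta$ and $u_t$. Therefore the last term in
$$\beta(u_t,u_\theta)=\beta(u_t,w_t)+\beta(w_t,u_\theta)+(f'(w_t)-f'(u_\theta))(u_t-w_t)$$
is non-negative. By (2), $\beta(w_t,u_\theta)\ge\frac m2(w_t-u_\theta)^2$. With (5), this proves the first inequality.

The $\theta$-score of the joint law of $\theta$ and the trajectory is
$$\mathsf s=\nabla\log p_0(\theta)+\sigma^{-2}\sum_t\xi_t\nabla_\theta\langle c_\theta|u_t\rangle.$$
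The gradients in the sum are uniformly bounded, because $\int u_t=1$. The terms of $\mathsf s$ are orthogonal, and the first has second moment $\pi^2n/h^2$. In (5), split $u_t-u_\theta$ at $w_t$. The inequalities of Bessel and Minkowski give
$$\mathbb E|\mathsf s|^2\le\frac{\pi^2n}{h^2}+\frac{\varepsilon^2\bar m^2}{\sigma^2}\big(\sqrt X+\sqrt W\big)^2.$$

Let $\Phi$ be the Gram matrix of the $\phi_a$. The vector $Z_t=(\langle w_t-u_0|\phi_a\rangle)_a$ is a bounded function of the trajectory alone, and $Z_t-\Phi\theta=(\langle w_t-u_\theta|\phi_a\rangle)_a$. Since $p_0$ vanishes on the boundary of the cube, integration by parts in $\theta$ gives
$$\mathbb E[(Z_t-\Phi\theta)\cdot\mathsf s]=\operatorname{tr}\Phi=N.$$
By Cauchy–Schwarz and Bessel, $N^2\le\mathbb E|\mathsf s|^2\cdot\mathbb E\int_S(w_t-u_\theta)^2$. Summing over $t$ completes the proof of (6).

Finally, the first inequality of (6) implies $X\le2R/(\varepsilon m)$ and $\sqrt{XY}\le R/(\varepsilon\sqrt{2m})$. Substituting gives (7). ∎

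### C.2 Two hard families

Suppose that Assumption 1 holds. Take $u_0=1$, let $S$ be the whole space, and let $I=[1-\tau,1+\tau]$ with $\tau\le1/2$. The index $a$ runs over the $n=K^2$ pairs of cells.

**Finite model.** Let $\phi_a=KP\mathbb 1_a$ and $h=\tau/(4K)$. The functions $K\mathbb 1_a$ form an orthonormal basis, so Bessel's inequality holds and $N=\operatorname{tr}P=(K-1)^2$. We have $|u_\theta-1|\le\tau$ and $\|c_\theta\|_\infty\lesssim\tau$. The costs thus belong to the class whenever $\tau$ is below a constant. Put $A=1$.

**Smooth model.** Fix $g\in C_c^\infty((0,1)^d)$ with Lebesgue integrals $\int g=0$ and $\int g^2=1$, and put $A=\|g\|_\infty^2$. Let
$$\phi_{(i,j)}(x,y)=Kg(kx-i)g(ky-j),\qquad h=\tau/(AK).$$
These functions are orthonormal and have disjoint supports, so $N=K^2$ and $|u_\theta-1|\le\tau$.

Let $\kappa=\lceil s\rceil$. For $0\le l\le\kappa$, the derivatives of $c_\theta$ of order $l$ are $\mathcal O(\tau k^l)$. By Parseval's identity, the left side of (1) is
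$$\lesssim\tau^2\min\{1,(k/r)^{2\kappa}\}\le\tau^2k^{2s}r^{-2s}.\tag{8}$$
The costs therefore belong to the class if $\tau=\tau_0K^{-q}$ for a small constant $\tau_0$.

For both families, (6) implies
$$TK^4\lesssim K^4R/\tau^2+R^2+RW.\tag{9}$$

**Lemma C.2.** *Let $\psi(z)=\beta(2+z,2)$. For either family, the following hold.*

*(i) If $u_t\le M$ for all $t$, where $M\in[2,\infty]$, then $W\le\Lambda Y$ with $\Lambda=A^2H^2/\psi(H)$ and $H=(K\wedge M)+2$. Moreover, $\Lambda\lesssim\Gamma(K\wedge M)$.*

*(ii) For every policy, $W\lesssim R+K^2\,\mathbb E\sum_t\Delta_{c_\theta}(u_t)^2$.*

*Proof.* Fix a round, and let $z_a$ be the average of $|u_t-w_t|$ on the pair of cells $a$. Before taking expectations, this round contributes at most $A^2K^{-2}\sum_az_a^2$ to $W$. This follows from Bessel's inequality in the finite model. In the smooth model it follows because $|\phi_a|\le AK$ on a support of measure at most $K^{-2}$.

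Since $w_t\le2$ and $f''$ is non-increasing, (2) gives $\beta(u_t,w_t)\ge\psi(|u_t-w_t|)$. As $\psi$ is convex, Jensen's inequality yields
$$K^{-2}\sum_a\psi(z_a)\le\int\beta(u_t,w_t)\le\Delta_{c_\theta}(u_t)/\varepsilon.\tag{10}$$
Formula (2) also shows that $\psi(z)/z^2$ is non-increasing.

(i) A coupling puts mass at most $1/K$ on a pair of cells, so $z_a\le H$. Hence $z_a^2\le H^2\psi(z_a)/\psi(H)$, and (10) gives $W\le\Lambda Y$. The ratio $\psi(H)/f(H+2)$ is continuous and positive on $[4,\infty)$, and it tends to $1$ by superlinearity. Thus $\psi(H)\gtrsim f(K\wedge M)$, which bounds $\Lambda$.

(ii) We have $\psi(z)\ge\psi(1)\min\{z,z^2\}$. By (10),
$$K^{-2}\sum_az_a^2\le K^{-2}\sum_{z_a\le1}z_a^2+K^{-2}\Big(\sum_{z_a>1}z_a\Big)^2\lesssim\Delta_{c_\theta}(u_t)+K^2\Delta_{c_\theta}(u_t)^2 .$$
Take expectations and sum over $t$. ∎

### C.3 Proofs of the lower bounds

The worst-case regret is at least $R$, so it suffices to bound $R$ from below.

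**Theorem 4.1.** Fix a small $\tau$. For the entropy, $m=1/(1+\tau)$ and $\bar m=1/(1-\tau)$. Lemma C.2(i) with $M=\infty$ gives $\Lambda=(1+o(1))K/\log K$.

We may assume that $R\le\sigma\sqrt{2K^3T\log K}=o(T)$. The first term on the right of (7) is then $\mathcal O(K^4R/\tau^2)=o(TK^4)$. Since $N^2=(K-1)^4$ and $\Lambda\to\infty$, inequality (7) gives
$$R^2\ge(1-o(1))\frac{(1-\tau)^2}{1+\tau}\,2\sigma^2K^3T\log K,$$
uniformly over policies. Now let $\tau\downarrow0$. ∎

**Theorem 4.2.** Take $k=\lceil K_T^{1/d}\rceil$ and $\tau=\tau_0K^{-q}$. Lemma C.2(i) gives $W\lesssim\Gamma(K\wedge M)R$. Since $\Gamma\ge\Gamma(2)$, inequality (9) yields
$$R\gtrsim\min\Big\{TK^{-2q},\ K^2\sqrt{T/\Gamma(K\wedge M)}\Big\}\asymp TK_T^{-2q}.$$
∎

**Theorem 4.3.** In case (a), Lemmas A.1 and C.2(i) give $W\lesssim R$. In case (b), Lemma C.2(ii) gives $W\lesssim R+K^2\sqrt T$. In either case, (9) implies
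$$R\gtrsim\min\{T\tau^2,K^2\sqrt T\}.$$
In the finite model, take $\tau$ constant. In the smooth model, take $K\asymp T^{1/(4q+4)}$ and $\tau=\tau_0K^{-q}$. ∎

**Corollary 4.4.** Let $V_t=\mathrm{Id}+\sum_{i\le t}u_i\otimes u_i$. We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11). First, with probability at least $1-1/T$, the ridge estimator satisfies
$$\|\hat c_t-c\|_{V_t}\le\sigma\sqrt{\log\det V_t+2\log T}+B\quad\text{for all }t.$$
Second, $\sum_{t\le T}\min\{1,\|u_t\|^2_{V_{t-1}^{-1}}\}\le2\log\det V_T$.

The dimension is $K^2$ and $\|u_t\|^2\le K$, so $\log\det V_T\lesssim K^2\log T$. `EntUCB` minimises $J_{c'}(u)$ jointly over $u$ and over $c'$ in the current ellipsoid. On the event above, its belief $c_t$ satisfies
$$\Delta_c(u_t)\le\langle c-c_t|u_t\rangle\lesssim K\sqrt{\log T}\,\|u_t\|_{V_{t-1}^{-1}}.$$
All gaps are also at most $2B+\varepsilon\log K$. Hence $\mathbb E\sum_t\Delta_c(u_t)^2\lesssim K^4\log^2T$. For large $K$ and $T\ge K^9$, this is at most $\sqrt T$, so Theorem 4.3(b) applies. ∎

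## D Elimination and power penalties

### D.1 Proof of Proposition 4.5

For $f_p$ with $p\ge2$, let $\mathcal U_0=\{u\in\mathcal U:\varepsilon D(u)\le2B\}$. Under Assumption 1, let $\mathcal U_0=\{u\in\mathcal U:u\le M_0\}$ and put $p=2$ below. In both cases $u_c\in\mathcal U_0$, and the gaps on $\mathcal U_0$ are at most a known constant $\Delta_0$. Moreover, for $u,u'\in\mathcal U_0$,
$$\Delta_c(u),\Delta_c(u')\le\Delta\quad\Longrightarrow\quad\|u-u'\|\lesssim\Delta^{1/p}.\tag{11}$$
Under Assumption 1 this is Lemma A.1. For $f_p$, it follows by integrating Clarkson's inequality $(\frac{u+u'}2)^p+|\frac{u-u'}2|^p\le\frac{u^p+u'^p}2$ and using that the midpoint has a non-negative gap.

The policy runs in phases. Phase $i$ starts with $\Delta=2^{-i}\Delta_0$ and a set $\mathcal U_i$. We maintain the invariant that $u_c\in\mathcal U_i$ and that all gaps on $\mathcal U_i$ are at most $\Delta$. With $\ell=\log T$, set
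$$N=\big\lceil(\ell^3\Delta^{-2/p'})^{1/q}\big\rceil,\qquad n=\lceil N^2\ell^3/\Delta^2\rceil,\qquad\Psi=P_N+N^{-q/2}(\mathrm{Id}-P_N).$$
The parameter $\vartheta=\Psi^{-1}c$ satisfies $\|\vartheta\|\le B+L$ and $\langle\vartheta|\Psi z\rangle=\langle c|z\rangle$.

**Design.** Put $V_0=N\,\mathrm{Id}$. For $j=1,\dots,n$, choose $z_j\in\mathcal U_i-\mathcal U_i$ that maximises $\|\Psi z\|^2_{V_{j-1}^{-1}}$ within a factor of two. Play its two plans, record the difference of their feedbacks, and set $V_j=V_{j-1}+\Psi z_j\otimes\Psi z_j$.

Suppose the phase is completed, so that $n\le T$. Let $\gamma=\log\det(V_n/N)$. The Gram matrix of the $\Psi z_j$ is the sum of two positive semi-definite matrices. The first has rank at most $N$ and trace $\mathcal O(n)$. By (11), the second has trace $\mathcal O(nN^{-q}\Delta^{2/p})$. Subadditivity of $\log\det(\mathrm{Id}+\cdot)$ gives
$$\gamma\lesssim N\ell+nN^{-q-1}\Delta^{2/p}\lesssim N\ell.$$
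Let $\omega=\sup_{z\in\mathcal U_i-\mathcal U_i}\|\Psi z\|_{V_n^{-1}}^2$, which is $\mathcal O(1)$. The choice of the $z_j$ gives
$$\gamma=\sum_j\log\big(1+\|\Psi z_j\|^2_{V_{j-1}^{-1}}\big)\ge n\log(1+\omega/2).$$
Therefore $\omega\lesssim N\ell/n$.

**Estimation.** Let $\hat\vartheta$ be the ridge estimator, with parameter $N$, built from this phase. Its bias has $V_n$-norm at most $\sqrt N\|\vartheta\|$. The design does not depend on the noise of this phase. The $V_n$-norm of the stochastic error is a $1$-Lipschitz function of the Gaussian noise differences, and its second moment is at most $2\sigma^2\gamma$. Gaussian concentration thus gives $\|\hat\vartheta-\vartheta\|_{V_n}\lesssim\sqrt{N\ell}$ with probability at least $1-T^{-2}$. On this event,
$$\sup_{z\in\mathcal U_i-\mathcal U_i}|\langle\hat\vartheta-\vartheta|\Psi z\rangle|\lesssim N\ell/\sqrt n\le\Delta/\sqrt\ell .$$
For large $T$, the supremum is therefore at most $\Delta/4$.

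**Elimination.** Let $\mathcal U_{i+1}$ consist of the plans in $\mathcal U_i$ whose estimated objective $\langle\hat\vartheta|\Psi u\rangle+\varepsilon D(u)$ is within $\Delta/4$ of its infimum over $\mathcal U_i$. This retains $u_c$ and leaves gaps of at most $\Delta/2$, so the invariant is preserved.

A phase costs at most $2n\Delta=\tilde{\mathcal O}(\Delta^{-1-4/(qp')})$. Failures contribute at most $\Delta_0$ to the expected regret. For any $\bar\Delta\in(0,1)$, the total is thus $\tilde{\mathcal O}(T\bar\Delta+\bar\Delta^{-1-4/(qp')})$. Take $\bar\Delta=T^{-qp'/(2qp'+4)}$. ∎

### D.2 Proof of Theorem 4.6

For $1<p\le2$, apply Theorem 4.2 with $\Gamma(x)\asymp x^{2-p}$. For $p>2$, the upper bound is Proposition 4.5 with the trigonometric basis. For the lower bound, we perturb a plan of low density, where the penalty has little curvature.

Let $\kappa=\lceil s\rceil$. Choose a smooth $\chi\ge0$ on $\mathbb T$ that vanishes on $[-1/4,1/4]$ and satisfies $\int_{\mathbb T}\chi^\kappa=1$. For a large multiple $k$ of four, put $K=k^d$ and $\eta=K^{-q/(p-1)}\le1/2$. Define
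$$u_0=\eta+(1-\eta)\chi(x_1-y_1)^\kappa,\qquad S=\{x_1,y_1\in[0,1/4]\},\qquad I=[\eta/2,3\eta/2].$$
Then $u_0\in\mathcal U$ and $u_0=\eta$ on $S$. Use the $n=N=K^2/16$ smooth functions $\phi_a$ of Appendix C.2 that are supported in $S$, with $h=\eta/(2AK)$.

**The costs belong to the class.** Up to an additive constant of size $\mathcal O(\varepsilon)$, we have $c_\theta=-\varepsilon u_\theta^{p-1}/(p-1)$.

For $1\le l\le\kappa$, the derivatives of $u_0$ of order $l$ are $\mathcal O(\chi^{\kappa-l})=\mathcal O(u_0^{1-l/\kappa})$. By the chain rule, those of $u_0^{p-1}$ are $\mathcal O(u_0^{p-1-l/\kappa})=\mathcal O(1)$, uniformly in $\eta$. The remainder is
$$u_\theta^{p-1}-u_0^{p-1}=\eta^{p-1}\Big[\Big(1+\eta^{-1}\sum_a\theta_a\phi_a\Big)^{p-1}-1\Big].$$
Its derivatives of order $0\le l\le\kappa$ are $\mathcal O(k^{l-s})$. The estimate (8), applied to each part, shows that $c_\theta$ belongs to the class when $B,L\ge C(p,s,d)\varepsilon$.

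**The regret bound.** Here $m=(\eta/2)^{p-2}$ and $\bar m=3^{p-2}m$. For $w\in I$ and $u\ge0$, formula (2) gives
$$\beta(u,w)\ge(u-w)^2w^{p-2}\int_0^1(1-r)^{p-1}\,\mathrm dr\ge\frac mp(u-w)^2.$$
By Bessel's inequality, $W\le(p/m)Y$. Inequality (7) now reads $TK^4\lesssim K^4R/\eta^p+R^2$. Consequently,
$$R\gtrsim\min\{TK^{-qp'},K^2\sqrt T\}.$$
Choosing $K\asymp T^{1/(2qp'+4)}$ gives $R\gtrsim T^{\frac{qp'+4}{2qp'+4}}$. ∎
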